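\documentclass[a4paper]{amsart}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\LL}{\mathbb L}
\newcommand{\AP}{\mathrm{AP}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[Almost Sure Mean Values of $\theta$-Almost Periodic Processes]{Almost Sure Mean Values of $\theta$-Almost Periodic Processes with Application to Equations Driven by the Fractional Brownian Motion}
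\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The time averages of a $\theta$-almost periodic process converge in mean. We show that they can diverge almost surely, even for a bounded, continuous and adapted functional of a fractional Brownian motion. They converge almost surely if the inclusion length $\ell(\varepsilon)$ of the $\varepsilon$-almost periods in $p$-mean satisfies $\int_0^1\varepsilon^{p-1}\log\ell(\varepsilon)d\varepsilon<\infty$. For a quasi-periodic process, whatever its frequencies, it is enough that the $\LL^p$-modulus of continuity $\varpi$ in the phase satisfy $\int_0^1\varpi(\delta)^pd\delta/\delta<\infty$. Both tests are optimal: every monotone bound on $\ell$, and every concave bound on $\varpi$ when two frequencies are incommensurable, that fails the test is obeyed by a counterexample.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

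Every almost periodic function has a mean value, by a theorem of Bohr. So does almost every path of an integrable stationary process, by a theorem of Birkhoff. The $\theta$-almost periodic processes of Zhang and Zheng \cite{ZZ} and Raynaud de Fitte \cite{RF} generalize both objects. They are the processes
\[
Y(t,\omega)=F(t)(\theta_t\omega),
\]
where $\theta$ is a measure preserving flow and $F$ is an almost periodic function, here with values in $\LL^p(\Omega)$, $1\le p<\infty$.

Marie and Raynaud de Fitte \cite{MRF} proved that contractive equations with almost periodic coefficients, driven by a fractional Brownian motion (fBm), have solutions of this kind. To estimate a drift parameter, they established two mean value theorems over the Wiener shift. The averages $\frac1T\int_0^TY(t)dt$ converge almost surely if $Y$ is $\theta$-periodic \cite[Lemma 4.5]{MRF}, and in $\LL^1$ if $Y$ is $\theta$-almost periodic \cite[Lemma 4.7]{MRF}. The gap between these two lemmas suggests the question studied here.
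\begin{quote}
\emph{Does almost every path of a $\theta$-almost periodic process have a mean value? If not, how sparse may its almost periods be before Birkhoff's theorem fails?}
\end{quote}

For $p=2$, these processes are almost periodically unitary in the sense of Hurd \cite{Hurd92}. Cambanis et al.~\cite{CHHL} obtained laws of large numbers for periodically and almost periodically correlated processes, using a stationarizing random shift (see Hurd \cite{Hurd74}) to import criteria for weakly stationary processes. On the ergodic side, the closest work is that of Brettschneider \cite{Bre} on skew products in discrete time. She proved $\LL^p$-convergence uniformly over the base, and almost sure convergence under an equicontinuity assumption on the observable. Other results rely on a decay of dependence: see Liu and Lu \cite{LiuLu} for a strong law for the quasi-periodically forced stochastic Navier--Stokes equations, and Berger and Strobel \cite{BS} for an $\LL^2$ law under random sampling. We know of no earlier counterexample for $\theta$-almost periodic processes, and of no earlier criterion in terms of their almost periods. The criteria below need no mixing, no spectral condition and no pathwise regularity.

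Section \ref{sec:prelim} contains the definitions and the mean value theorem in $\LL^p$.

In Section \ref{sec:positive}, the flow $\theta$ is arbitrary. Let $\ell_Y(\varepsilon)$ be the least $l\ge1$ such that every closed interval of length $l$ contains an $\varepsilon$-almost period of $F$. We prove that the averages of $Y$ converge almost surely if
\begin{equation}\label{eq:test}
\int_0^1\varepsilon^{p-1}\log\ell_Y(\varepsilon)\,d\varepsilon<\infty.
\end{equation}
When $p=2$ and $F$ is a centered Gaussian process, it is enough that
\begin{equation}\label{eq:testG}
\lim_{\varepsilon\to0}\varepsilon^2\log(1+\log\ell_Y(\varepsilon))=0.
\end{equation}
In the quasi-periodic case $F(t)=\Phi(t\nu)$, where $\nu\in\R^k$ and $\Phi:\T^k\to\LL^p(\Omega)$ has modulus of continuity $\varpi_\Phi$, small divisors can make $\ell_Y$ grow arbitrarily fast. Nevertheless, for \emph{every} $\nu$, the averages converge almost surely if
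\begin{equation}\label{eq:dini}
\int_0^1\varpi_\Phi(\delta)^p\,\frac{d\delta}{\delta}<\infty.
\end{equation}
Thus a modulus $|\log\delta|^{-\gamma}$ with $\gamma>1/p$ suffices. By comparison, obtaining pathwise continuity in the phase from Kolmogorov's criterion takes a H\"older exponent greater than $k/p$.

Section \ref{sec:negative} shows that none of these three conditions can be relaxed, already over the Wiener shift of an fBm of any Hurst index. For (\ref{eq:dini}), this holds for each $\nu$ with two rationally independent coordinates, so the threshold is the same for Diophantine and Liouville vectors. We also show that the cyclic groups are the only groups of frequencies for which Birkhoff's theorem always holds.

Section \ref{sec:equations} returns to differential equations. For a contractive scalar equation with a $\theta$-almost periodic random input, condition (\ref{eq:test}) passes from the input to the solution, and without it the empirical mean of the solution can diverge. With deterministic coefficients, a standard variance argument removes the need for any such condition, and the estimator of \cite{MRF} is strongly consistent.

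\medskip
\noindent\textbf{Notations:}
\begin{enumerate}
\item For a locally integrable function $y$ and $T>0$, $A_Ty:=\frac1T\int_0^Ty(t)dt$. The limit as $T\to\infty$, when it exists, is $\mathcal M(y)$.
\item The exponent $p\in[1,\infty[$ is fixed, and $\|.\|_p$ is the norm of $\LL^p(\Omega)$. Processes are real valued and jointly measurable, and $m_Y(t):=\E(Y(t))$.
\item The space $\R^k$ has the supremum norm $|.|$, and $\T^k:=\R^k/\Z^k$ has the quotient distance. The image of $[-\delta,\delta]^k$ in $\T^k$ is $Q(\delta)$. For $n\in\N^*$, the set $Q(n\delta)$ is covered by $n^k$ translates of $Q(\delta)$.
\item The cardinality of a finite set $E$ is $|E|$. If $b=\infty$, then $[a,b]$ means $[a,\infty[$.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

Let $(\Omega,\mathcal A,\PP,\theta)$ be a metric dynamical system, that is, a probability space with a jointly measurable group $(\theta_t)_{t\in\R}$ of measure preserving maps.

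\subsection{$\theta$-almost periodic processes and their phases}

For a process $Y$, put
\[
\mathfrak T_\tau Y(t,\omega):=Y(t+\tau,\theta_{-\tau}\omega)
\quad\text{and}\quad
F_Y(t):=Y(t,\theta_{-t}\,\cdot).
\]
Since $\theta_t$ preserves $\PP$, we have $\|\mathfrak T_\tau Y(t)-Y(t)\|_p=\|F_Y(t+\tau)-F_Y(t)\|_p$.

\begin{definition}
A number $\tau\in\R$ is a \emph{$\theta$-$\varepsilon$-almost period} of $Y$ if
\[
\sup_{t\in\R}\|F_Y(t+\tau)-F_Y(t)\|_p\le\varepsilon.
\]
The \emph{inclusion length} $\ell_Y(\varepsilon)$ is the infimum of the $l\ge1$ such that every closed interval of length $l$ contains such a number. The process $Y$ is \emph{$\theta$-almost periodic in $p$-mean}, written $Y\in\AP^p$, if $F_Y:\R\to\LL^p(\Omega)$ is continuous and $\ell_Y(\varepsilon)<\infty$ for every $\varepsilon>0$.
\end{definition}

For $Y\in\AP^p$ the infimum is attained, because the $\theta$-$\varepsilon$-almost periods form a closed set. The class $\AP^p$ contains that of \cite[Definition 2.5]{MRF}, where paths are also required to be continuous.

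\begin{definition}
A \emph{representation} of $Y$ consists of a compact metrizable abelian group $G$, a continuous homomorphism $\iota:\R\to G$ and a continuous map $\Phi:G\to\LL^p(\Omega)$ such that $F_Y=\Phi\circ\iota$. We write $\mu$ for the Haar probability measure of $G$, and
\[
\rho(h):=\sup_{g\in G}\|\Phi(g+h)-\Phi(g)\|_p\ ;\quad h\in G.
\]
If $G=\T^k$ and $\iota(t)=t\nu$ modulo $\Z^k$, then $Y$ is \emph{$\theta$-quasi-periodic with frequency vector $\nu$}, and $\varpi_\Phi(\delta):=\sup_{h\in Q(\delta)}\rho(h)$.
\end{definition}

The function $\rho$ is continuous and subadditive. A process with a representation belongs to $\AP^p$. Conversely, for $Y\in\AP^p$, the hull of $F_Y$ gives a representation in which $\iota(\R)$ is dense (see Levitan and Zhikov \cite{LZ}). In that representation, $\tau$ is a $\theta$-$\varepsilon$-almost period if and only if $\rho(\iota(\tau))\le\varepsilon$.

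We fix a jointly measurable function $\Phi(g,\omega)$ that represents $\Phi(g)$ for \emph{every} $g$. To obtain one, take Borel step functions $\Phi_n$ with $\sup_g\|\Phi_n(g)-\Phi(g)\|_p\le2^{-n}$, and use $\lim_n\Phi_n(g,\omega)$ where it exists and $0$ elsewhere. The flow
\[
\Theta_t(g,\omega):=(g+\iota(t),\theta_t\omega)
\]
preserves $\mu\otimes\PP$. The process with \emph{phase} $g$ is $Y_g(t,\omega):=\Phi(\Theta_t(g,\omega))$. By Fubini's theorem, almost surely, $A_TY_0=A_TY$ for all $T>0$. Birkhoff's theorem for $\Theta$ shows that $A_TY_g$ converges almost surely for $\mu$-almost every $g$. Our problem is to reach the single phase $g=0$.

For a function $f$ on $G\times\Omega$, put $A_Tf:=\frac1T\int_0^Tf\circ\Theta_t\,dt$. The maximal ergodic inequality (see Krengel \cite[Chapter 1]{Kre}) states that, for measurable $f\ge0$ and $\lambda>0$,
\begin{equation}\label{eq:maximal}
(\mu\otimes\PP)\Big(\sup_{T>0}A_Tf>\lambda\Big)\le\frac1\lambda\int f\,d(\mu\otimes\PP).
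\end{equation}

\subsection{The mean value theorem in $\LL^p$}

A \emph{trigonometric polynomial} is a finite sum $\Psi(g,\omega)=\sum_j\chi_j(g)\xi_j(\omega)$, where the $\chi_j$ are characters of $G$ and $\xi_j\in\LL^p(\Omega;\mathbb C)$. By a partition of unity and the Stone--Weierstrass theorem, $\sup_g\|\Phi(g)-\Psi(g)\|_p$ can be made arbitrarily small.

Write $\chi_j(\iota(t))=e^{i\lambda_jt}$. By Birkhoff's theorem for the product of $\theta$ with a circle rotation, $\frac1T\int_0^Te^{i\lambda_jt}\xi_j\circ\theta_t\,dt$ converges almost surely and in $\LL^p$. The limit is zero or an eigenfunction of $\theta$, so it is constant if $\theta$ is weakly mixing. In particular,
\begin{equation}\label{eq:trig}
\text{almost surely, }A_T\Psi(g,.)\text{ converges for every }g\in G.
\end{equation}
Since $\|A_T(\Phi-\Psi)(0,.)\|_p\le\sup_g\|\Phi(g)-\Psi(g)\|_p$, we also obtain the following form of \cite[Lemma 4.7]{MRF}.

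\begin{proposition}\label{prop:mean}
For every $Y\in\AP^p$, $A_TY$ converges in $\LL^p$ to a random variable $\overline Y$ as $T\to\infty$. If $\theta$ is weakly mixing, then $\overline Y=\mathcal M(m_Y)$.
\end{proposition}

\section{Almost sure mean value theorems}\label{sec:positive}

We approach the phase $0$ by small random phases. Their laws are chosen so that a maximal inequality holds, with a constant independent of their size, outside a few dyadic time scales. The use of a random phase goes back to \cite{Hurd74,CHHL}, and the passage from one phase to the next is a chaining argument in the manner of Kolmogorov.

\subsection{Regular measures and chaining}

Fix a representation $(G,\iota,\Phi)$ of $Y$.

\begin{definition}
Let $\kappa>0$ and $I\subset\,]0,\infty[$. A probability measure $u$ on $G$ is \emph{$\kappa$-regular on $I$} if, for every measurable $f:G\times\Omega\to\R_+$ and every $\lambda>0$,
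\[
(u\otimes\PP)\Big(\sup_{n\in\N,\ 2^n\in I}A_{2^n}f>\lambda\Big)\le\frac\kappa\lambda\sup_{g\in G}\E(f(g,.)).
\]
\end{definition}

The right hand side does not change when $f$ is translated in $g$. So if $u$ is $\kappa$-regular on $I$, then so is $u*u'$ for every probability measure $u'$. If moreover $u'$ is $\kappa'$-regular on $I'$, it follows that
\begin{equation}\label{eq:convolution}
u*u'\text{ is }(\kappa+\kappa')\text{-regular on }I\cup I'.
\end{equation}

\begin{lemma}\label{lem:tube}
Let $U\subset G$ be compact, and put $v(T):=\mu(U+\iota([0,T]))$. Let $a\in\,]0,\infty[$ satisfy $v(a)>0$, and let $a\le b\le\infty$. Then $U$ carries a probability measure which is $6v(b)/v(a)$-regular on $[a,b]$.
\end{lemma}

\begin{proof}
The compact set $K:=U+\iota([-a,0])$ has measure $v(a)$. For $x\in K$, put
\[
s(x):=\min\{s\in[0,a]:x+\iota(s)\in U\}.
\]
This function is lower semicontinuous, hence Borel. Let $u$ be the image of $\mu(.|K)$ under $x\mapsto x+\iota(s(x))$. Since each $\theta_s$ preserves $\PP$, Fubini's theorem shows that $(x,\omega)\mapsto\Theta_{s(x)}(x,\omega)$ maps $\mu(.|K)\otimes\PP$ to $u\otimes\PP$.

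The set $K':=U+\iota([-a,2b])$ is covered by three translates of $U+\iota([0,b])$, so $\mu(K')\le3v(b)$. For $f\ge0$, $x\in K$ and $T\in[a,b]$,
\[
A_Tf(\Theta_{s(x)}(x,\omega))=\frac1T\int_{s(x)}^{s(x)+T}f(\Theta_t(x,\omega))dt\le2A_{2T}(f\mathbf 1_{K'\times\Omega})(x,\omega).
\]
Therefore, by (\ref{eq:maximal}),
\[
(u\otimes\PP)\Big(\sup_{2^n\in[a,b]}A_{2^n}f>\lambda\Big)\le\frac{2\mu(K')}{\lambda v(a)}\sup_{g\in G}\E(f(g,.)).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:chaining}
Let $\kappa>0$. Assume that, for every $j\in\N$, there are a finite set $E_j\subset\N$ and a probability measure $u_j$, carried by $\{\rho\le2^{-j}\}$, which is $\kappa$-regular on $\{2^n:n\in\N\setminus E_j\}$. Assume also one of the following conditions:
\begin{enumerate}
\item $\sum_j2^{-jp}|E_j|<\infty$.
\item $p=2$, the family $(\Phi(g))_{g\in G}$ is centered Gaussian, and $4^{-j}\log(1+|E_j|)\to0$.
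\end{enumerate}
Then $A_TY\to\overline Y$ almost surely.
\end{proposition}

\begin{proof}
Replacing $E_j$ by $\{0,\dots,j\}\cup E_0\cup\dots\cup E_j$ preserves the assumptions, so we may suppose that $E_j$ increases to $\N$. On a product extension of $\Omega$, with probability and expectation still denoted by $\PP$ and $\E$, take independent phases $h_j$ of laws $u_j$, independent of $\omega$. For a function $y$, put
\[
N_n(y):=(A_{2^n}|y|^p)^{1/p}
\quad\text{and}\quad
\osc(y):=\limsup_{T,T'\to\infty}|A_Ty-A_{T'}y|.
\]
Each $N_n$ is a seminorm. Since $A_T|y|\le2N_n(y)$ for $2^{n-1}\le T\le2^n$,
\begin{equation}\label{eq:osc}
\osc(y)\le\osc(y')+4\limsup_{n\to\infty}N_n(y-y').
\end{equation}

\noindent\emph{Step 1. For every $J\in\N$, $\osc(Y_{h_J})=0$ almost surely.} Let $\Psi$ be a trigonometric polynomial with $\sup_g\|\Phi(g)-\Psi(g)\|_p\le\eta$. By (\ref{eq:trig}), (\ref{eq:osc}) and the regularity of $u_J$,
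\[
\PP(\osc(Y_{h_J})>4\lambda)\le\PP\Big(\sup_{n\notin E_J}A_{2^n}(|\Phi-\Psi|^p)(h_J,.)>\lambda^p\Big)\le\frac{\kappa\eta^p}{\lambda^p}.
\]
Let $\eta\to0$, and then $\lambda\to0$.

\medskip
\noindent\emph{Step 2. Comparison of consecutive phases.} For $h\in G$, put
\[
f_h(g,\omega):=|\Phi(g+h,\omega)-\Phi(g,\omega)|^p.
\]
Then $\sup_g\E(f_h(g,.))=\rho(h)^p$ and $N_n(Y_{g+h}-Y_g)^p=A_{2^n}f_h(g,.)$. Going through the phase $h_j+h_{j+1}$, we get
\[
N_n(Y_{h_j}-Y_{h_{j+1}})\le\big(A_{2^n}f_{h_{j+1}}(h_j,.)\big)^{1/p}+\big(A_{2^n}f_{h_j}(h_{j+1},.)\big)^{1/p}.
\]
Let $W_j$ be the supremum of the left hand side over $n\notin E_{j+1}$. For the first term on the right, condition on $h_{j+1}$ and use the regularity of $u_j$. For the second, condition on $h_j$ and use that of $u_{j+1}$. This gives
\[
\PP(W_j>2\cdot2^{-j/2})\le\kappa2^{jp/2}(2^{-(j+1)p}+2^{-jp})\le2\kappa2^{-jp/2}.
\]
By the Borel--Cantelli lemma, $\sum_jW_j<\infty$ almost surely.

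\medskip
\noindent\emph{Step 3. Comparison with the phase $0$.} For $n\notin E_0$, let $j(n)$ be the index $j$ such that $n\in E_{j+1}\setminus E_j$. Since the $E_j$ are finite, $j(n)\to\infty$. We claim that
\[
R_n:=N_n(Y_0-Y_{h_{j(n)}})\longrightarrow0\quad\text{almost surely}.
\]
Under condition (1), this follows from
\[
\sum_{n\notin E_0}\E(R_n^p)\le\sum_{n\notin E_0}2^{-j(n)p}\le\sum_j2^{-jp}|E_{j+1}|<\infty.
\]
Under condition (2), given $h_j$, the variable $Y_0(t)-Y_{h_j}(t)$ is centered Gaussian with variance at most $4^{-j}$. By Jensen's inequality, $\E(\exp(4^{j(n)-1}R_n^2))\le\sqrt2$. Hence, for every $\lambda>0$,
\[
\sum_{n\notin E_0}\PP(R_n>\lambda)\le\sqrt2\sum_j|E_{j+1}|\exp(-\lambda^24^{j-1})<\infty,
\]
and the claim follows again.

\medskip
\noindent\emph{Step 4. Conclusion.} Fix $J$, and take $n$ so large that $j(n)\ge J$. For $J\le j<j(n)$, we have $n\notin E_{j+1}$. So
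\[
N_n(Y_0-Y_{h_J})\le R_n+\sum_{j\ge J}W_j.
\]
By (\ref{eq:osc}) and Steps 1 and 3, $\osc(Y_0)\le4\sum_{j\ge J}W_j$ almost surely. Letting $J\to\infty$, Step 2 gives $\osc(Y_0)=0$. Proposition \ref{prop:mean} identifies the limit.
\end{proof}

\subsection{Almost periodic case}

\begin{theorem}\label{thm:ap}
Let $Y\in\AP^p$ satisfy (\ref{eq:test}). Then
\[
\frac1T\int_0^TY(t)dt\xrightarrow[T\to\infty]{\mathrm{a.s.}/\LL^p}\overline Y.
\]
If $p=2$ and $F_Y$ is a centered Gaussian process, the same holds under (\ref{eq:testG}).
\end{theorem}

\begin{proof}
Take a representation in which $\iota(\R)$ is dense. For $j\in\N$, put $U_j:=\{\rho\le2^{-j}\}$ and $l_j:=\ell_Y(2^{-j})$. Every interval $[t-l_j,t]$ contains some $\tau$ with $\iota(\tau)\in U_j$. So the compact set $U_j+\iota([0,l_j])$ contains $\iota(\R)$, and equals $G$. By Lemma \ref{lem:tube}, $U_j$ carries a measure which is $6$-regular on $[l_j,\infty[$.

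Take $E_j:=\{n\in\N:2^n<l_j\}$, so that $|E_j|\le1+\log_2l_j$. Since $\ell_Y$ is nonincreasing, (\ref{eq:test}) is equivalent to $\sum_j2^{-jp}\log l_j<\infty$, which gives condition (1) of Proposition \ref{prop:chaining}. If $F_Y$ is centered Gaussian, so is $(\Phi(g))_{g\in G}$ by density, and (\ref{eq:testG}) gives condition (2).
\end{proof}

For instance, $\ell_Y(\varepsilon)\le\exp(\varepsilon^{-\gamma})$ with $\gamma<p$ is enough. In the Gaussian case, $\ell_Y(\varepsilon)\le\exp\exp(\varepsilon^{-\gamma})$ with $\gamma<2$ is enough.

\subsection{Quasi-periodic case}

The time that a linear flow needs to become $\delta$-dense in its orbit closure can grow arbitrarily fast as $\delta\to0$. However, the $\delta$-neighbourhood of the orbit grows significantly during only $O(\log(1/\delta))$ dyadic scales, and the other scales form at most $k$ intervals. This is why small divisors play no role.

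\begin{lemma}\label{lem:plateaus}
Let $G=\T^k$ and $\iota(t)=t\nu$ with $\nu\ne0$. There is a constant $\mathfrak c_{k,\nu}$ with the following property. For every $N\in\N^*$, there are a set $E\subset\N$ with $|E|\le\mathfrak c_{k,\nu}(1+\log_2N)$ and a probability measure on $Q(k/N)$ which is $6k(k+2)^k$-regular on $\{2^n:n\in\N\setminus E\}$.
\end{lemma}

\begin{proof}
Put $\delta:=1/N$. We construct increasing subspaces $V_r\subset\R^k$, starting from $V_0:=\{0\}$. Given $V_r$, put
\[
b_r:=\frac{\delta}{\dist(\nu,V_r)},
\]
with $b_r=\infty$ if $\nu\in V_r$. If $b_r<\infty$, Dirichlet's theorem applied to $2b_r\nu$ gives an integer $q\in[1,N^k]$ and a vector $z_{r+1}\in\Z^k$ such that
\[
|t_{r+1}\nu-z_{r+1}|\le\delta,\quad\text{where }t_{r+1}:=2qb_r.
\]
Since $\dist(t_{r+1}\nu,V_r)=2q\delta>\delta$, we have $z_{r+1}\notin V_r$. Put $V_{r+1}:=V_r+\R z_{r+1}$. The construction stops at an index $r_*\in\{1,\dots,k\}$, and $b_0\le\dots\le b_{r_*}=\infty$. For $1\le r\le r_*$, put
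\[
a_r:=2kN^kb_{r-1}\ge t_1+\dots+t_r.
\]

Let $t\in[0,b_r]$. Since $\dist(t\nu,V_r)\le\delta$, we can write $t\nu=\sum_{i\le r}c_iz_i+e$ with $|e|\le\delta$. Modulo $\Z^k$, each $c_i$ may be replaced by its fractional part $\{c_i\}$. Replacing then $z_i$ by $t_i\nu$, we see that $\iota(t)$ is within $(r+1)\delta$ of $\iota(\sum_{i\le r}\{c_i\}t_i)$. Thus
\[
Q(\delta)+\iota([0,b_r])\subset Q((k+2)\delta)+\iota([0,a_r]).
\]
With $U=Q(\delta)$ in Lemma \ref{lem:tube}, this gives $v(b_r)\le(k+2)^kv(a_r)$. So, for each $r$ such that $a_r\le b_r$, the set $Q(\delta)$ carries a measure which is $6(k+2)^k$-regular on $[a_r,b_r]$. The convolution of these measures is carried by $Q(k\delta)$. By (\ref{eq:convolution}), it is $6k(k+2)^k$-regular on the union of these intervals.

A time $T\ge1$ outside this union either is at most $b_0\le1/|\nu|$, or belongs to some $]b_{r-1},a_r[$. The number of powers of $2$ among such times is at most
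\[
1+\log_2^+(1/|\nu|)+k(1+\log_2(2kN^k)).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:qp}
Let $Y$ be $\theta$-quasi-periodic, with any frequency vector $\nu\in\R^k$. If $\Phi$ satisfies (\ref{eq:dini}), then
\[
\frac1T\int_0^TY(t)dt\xrightarrow[T\to\infty]{\mathrm{a.s.}/\LL^p}\overline Y.
\]
\end{theorem}

\begin{proof}
For $\nu=0$, this is Birkhoff's theorem. Otherwise, let $m_j$ be the number of $m\in\N$ such that $k\varpi_\Phi(2^{-m})>2^{-j}$. By monotonicity, $k\varpi_\Phi(2^{-m_j})\le2^{-j}$. By subadditivity, $\rho\le2^{-j}$ on $Q(k2^{-m_j})$. Lemma \ref{lem:plateaus} with $N=2^{m_j}$ therefore provides $u_j$ and $E_j$ as in Proposition \ref{prop:chaining}, with $|E_j|\le\mathfrak c_{k,\nu}(1+m_j)$. Finally,
\[
\sum_j2^{-jp}m_j=\sum_m\ \sum_{j\,:\,2^{-j}<k\varpi_\Phi(2^{-m})}2^{-jp}\le2k^p\sum_m\varpi_\Phi(2^{-m})^p,
\]
and the last series converges by (\ref{eq:dini}).
\end{proof}

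\section{Counterexamples and optimality of the conditions}\label{sec:negative}

From now on, $(\Omega,\mathcal A,\PP)$ is the canonical space of a real two-sided fBm $B$ of Hurst index $H\in\,]0,1[$, and $\theta_t\omega=\omega(t+\cdot)-\omega(t)$ is the Wiener shift. This Gaussian flow is mixing, because the correlation of distant increments tends to $0$. So $\overline Y=\mathcal M(m_Y)$ for all $Y\in\AP^p$. A process is \emph{adapted} if its value at time $t$ is a function of the increments of $B$ on $]-\infty,t]$.

Let $\eta\in\,]0,1[$. We call a process $Y\in\AP^p$ an \emph{$\eta$-counterexample} if it is continuous, adapted and $[0,1]$-valued, and if
\[
\sup_{t\in\R}\PP(Y(t)\ne0)\le\eta
\quad\text{and}\quad
\limsup_{T\to\infty}A_TY=1\ \text{ almost surely}.
\]
By Proposition \ref{prop:mean}, such a process satisfies $\liminf_TA_TY\le\eta$ almost surely. So almost none of its paths has a mean value.

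\begin{theorem}\label{thm:sharp}
Let $\eta\in\,]0,1[$, and let $L:\,]0,1]\to[1,\infty[$ be nonincreasing.
\begin{enumerate}
\item If $\int_0^1\varepsilon^{p-1}\log L(\varepsilon)d\varepsilon=\infty$, there is an $\eta$-counterexample $Y$ with $\ell_Y\le L$ on $]0,1]$.
\item Let $\nu\in\R^k$ have two rationally independent coordinates. Let $\varpi:\R_+\to\R_+$ be continuous, concave and nondecreasing, with $\varpi(0)=0$ and $\int_0^1\varpi(\delta)^pd\delta/\delta=\infty$. There is a $\theta$-quasi-periodic $\eta$-counterexample with frequency vector $\nu$ and $\varpi_\Phi\le\varpi$.
\item Let $p=2$. If $\limsup_{\varepsilon\to0}\varepsilon^2\log(1+\log L(\varepsilon))>0$, there is a continuous adapted $Y\in\AP^2$ such that $F_Y$ is centered Gaussian, $\ell_Y\le L$ on $]0,1]$, and $A_TY$ diverges almost surely.
\end{enumerate}
\end{theorem}

The theorem says that (\ref{eq:test}), (\ref{eq:testG}) and (\ref{eq:dini}) are the best possible growth conditions. It does not say that they are necessary for an individual process: deterministic almost periodic functions always have a mean value.

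The proof has a deterministic part and a random part. We first build many functions with disjoint supports, each of which is close to $1$ on average over some time interval $[0,T]$. We then switch each of them on with a small probability, using an almost invariant event. Such a use of almost invariant events is familiar from the sweeping out constructions of ergodic theory (see Akcoglu et al.~\cite{ABJLRW}).

\subsection{Families of functions with disjoint supports}

\begin{definition}
Let $s\ge2$ be an integer. An \emph{$s$-family of size $n$} consists of times $s=T_0<T_1<\dots<T_n$ and continuous functions $\varphi_1,\dots,\varphi_n:\R\to[0,1]$ such that $\varphi_r\varphi_{r'}=0$ for $r\ne r'$ and, for every $r$,
\[
\varphi_r=0\text{ on }[-T_{r-1},T_{r-1}]
\quad\text{and}\quad
A_{T_r}\varphi_r\ge1-\frac1s.
\]
\end{definition}

\begin{lemma}\label{lem:families}
Let $s\ge2$ be an integer.
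\begin{enumerate}
\item There is $\mathfrak c_s>0$ such that, for every large enough $q>0$, there is an $s$-family of $q$-periodic functions of size at least $\mathfrak c_s\log q$.
\item Let $\iota(t)=t\nu\in\T^2$, with $\nu_1$ and $\nu_2$ rationally independent. There is $\mathfrak c_s>0$, depending also on $\nu$, such that, for every small enough $\delta>0$, there is an $s$-family $(\psi_r\circ\iota)_r$ of size at least $\mathfrak c_s\log(1/\delta)$. The functions $\psi_r:\T^2\to[0,1]$ are $1/\delta$-Lipschitz, and $\psi_r\psi_{r'}=0$ for $r\ne r'$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Put $T_r:=s(2s)^r$, and let $n$ be the largest integer such that $T_n\le q/2$. Let $\varphi_r$ be the $q$-periodic function given on $[-q/2,q/2]$ by
\[
\varphi_r(t):=1\wedge\dist(t,\R\setminus\,]T_{r-1},T_r[).
\]
Then $A_{T_r}\varphi_r\ge1-(T_{r-1}+2)/T_r\ge1-1/s$. The other properties are immediate.

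(2) Put $O_T:=\iota([-T,T])$ and $w(T):=\mu(O_T+Q(\delta))$. The function $w$ is nondecreasing. It is continuous, because
\[
w(T+h)-w(T)\le2\mu(Q(\delta+h|\nu|)\setminus Q(\delta))\ ;\quad h\ge0.
\]
It equals $1$ for large $T$, because $\iota(\R)$ is dense. Moreover $0<w(s)=O(\delta)$ as $\delta\to0$, since $O_s$ is a segment. Let $n$ be the largest integer such that $(27s)^nw(s)\le1$. Then $n\ge\mathfrak c_s\log(1/\delta)$ for small $\delta$, and there are times $s=T_0<\dots<T_n$ with $w(T_r)=(27s)^rw(s)$. Put $d_r:=\dist(.,O_{T_r})$ and
\[
\psi_r:=\Big(1-\frac{d_r}\delta\Big)_+\wedge\Big(\frac{d_{r-1}}\delta-1\Big)_+.
\]
This function is $1/\delta$-Lipschitz and vanishes on $O_{T_{r-1}}$. It is positive only where $d_r<\delta<d_{r-1}$, which at a given point happens for at most one $r$.

For $t\in[0,T_r]$, we have $\psi_r(\iota(t))=1$ unless $t$ belongs to
\[
J:=\{t\in[0,T_r]:\iota(t)\in O_{T_{r-1}}+Q(2\delta)\}.
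\]
It remains to show that $\mathrm{Leb}(J)\le T_r/s$. Put $C:=O_{T_{r-1}}+Q(3\delta)$, so that $\mu(C)\le9w(T_{r-1})$. Let $y=\iota(t_0)+e$ with $|t_0|\le T_r$ and $e\in Q(\delta)$. For $t\in J$, the point $y+\iota(t-t_0)$ belongs to $C$. Hence
\[
\mathrm{Leb}(J)\le\int_{-T_r}^{2T_r}\mathbf 1_C(y+\iota(t))dt\ ;\quad\forall y\in O_{T_r}+Q(\delta).
\]
Integrating in $y$ gives $w(T_r)\mathrm{Leb}(J)\le3T_r\mu(C)\le27T_rw(T_{r-1})$, as required.
\end{proof}

\subsection{Slowly varying functionals of the fBm}

For $S>0$, put
\[
\Gamma_S(t):=S^{-H}(B(t)-B(t-S)).
\]
This process is continuous and adapted, $\Gamma_S(t)$ is standard Gaussian, and $\Gamma_S(t)=\Gamma_S(0)\circ\theta_t$. For fixed $T,S'>0$, as $S\to\infty$,
\begin{equation}\label{eq:slow}
\Big\|\sup_{t\in[0,T]}|\Gamma_S(t)-\Gamma_S(0)|\Big\|_2\longrightarrow0
\quad\text{and}\quad
\sup_{t,t'\in[0,T]}|\E(\Gamma_S(t)\Gamma_{S'}(t'))|\longrightarrow0.
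\end{equation}
Indeed, the first quantity is at most $2S^{-H}\|\sup_{[0,T]}|B|\|_2$, by stationarity of the increments. The second is $O(S^{-H}(1+S^{2H-1}))$, by the covariance formula of the fBm.

\begin{lemma}\label{lem:assembly}
Let $\mathcal I\subset\N$ be infinite. For $i\in\mathcal I$, let $(\varphi_{i,r},T_{i,r})_r$ be an $s_i$-family of size $n_i$, and let $\pi_i\in\,]0,1[$. Assume that $s_i\to\infty$ and $\sum_i\pi_in_i=\infty$. Then there are $[0,1]$-valued random variables $\xi_{i,r}$, with $\PP(\xi_{i,r}\ne0)\le\pi_i$, such that
\[
Y(t):=\sup_{i,r}\,\varphi_{i,r}(t)\,\xi_{i,r}\circ\theta_t
\]
is continuous and adapted, and $\limsup_TA_TY=1$ almost surely. Moreover, for all $t,t'\in\R$, we have $\PP(Y(t)\ne0)\le\sum_i\pi_i$ and
\begin{equation}\label{eq:increments}
\|F_Y(t)-F_Y(t')\|_p^p\le2\sum_{i\in\mathcal I}\pi_i\max_r|\varphi_{i,r}(t)-\varphi_{i,r}(t')|^p.
\end{equation}
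\end{lemma}

\begin{proof}
Enumerate the pairs $(i,r)$ by $m\in\N^*$, and write $\varphi_m,T_m,s_m,\pi_m$ accordingly. Let $x_m<z_m$ be the levels that a standard Gaussian variable exceeds with probabilities $\pi_m$ and $\pi_m/2$. Put $y_m:=(x_m+z_m)/2$. Let $\chi_m:\R\to[0,1]$ be continuous, equal to $0$ on $]-\infty,x_m]$ and to $1$ on $[y_m,\infty[$. Put
\[
\xi_m:=\chi_m(\Gamma_{S_m}(0))
\quad\text{and}\quad
C_m:=\{\Gamma_{S_m}(0)>z_m\},
\]
where, by (\ref{eq:slow}), the $S_m$ are chosen successively so large that
\begin{align}
\PP\Big(\sup_{t\in[0,T_m]}|\Gamma_{S_m}(t)-\Gamma_{S_m}(0)|>z_m-y_m\Big)&\le2^{-m},\label{eq:frozen}\\
\PP(C_m\cap C_{m'})&\le(1+2^{-m})\PP(C_m)\PP(C_{m'})\ ;\quad\forall m'<m.\label{eq:indep}
\end{align}
Let $\Sigma_M:=\sum_{m\le M}\mathbf 1_{C_m}$. Then $\E(\Sigma_M)\to\infty$, and $\mathrm{var}(\Sigma_M)\le3\E(\Sigma_M)$ by (\ref{eq:indep}). By Chebyshev's inequality, almost surely, infinitely many $C_m$ occur. Together with (\ref{eq:frozen}) and the Borel--Cantelli lemma, this shows that, almost surely, there are infinitely many $m$ such that $\xi_m\circ\theta_t=1$ for all $t\in[0,T_m]$. For these $m$,
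\[
A_{T_m}Y\ge A_{T_m}\varphi_m\ge1-1/s_m.
\]
Since $T_m\ge s_m\to\infty$, the upper limit of $A_TY$ is $1$.

On a bounded interval, all but finitely many $\varphi_m$ vanish, so $Y$ is continuous. It is adapted by construction. For each $i$ and $t$, at most one $\varphi_{i,r}(t)$ is nonzero. This gives the bound on $\PP(Y(t)\ne0)$. It also gives (\ref{eq:increments}), because
\[
|F_Y(t)-F_Y(t')|^p\le\sum_{i,r}|\varphi_{i,r}(t)-\varphi_{i,r}(t')|^p\mathbf 1_{\{\xi_{i,r}\ne0\}}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

Parts (1) and (2) use the same selection of indices. Suppose that $\lambda_i\ge0$, that $\sum_i2^{-ip}\lambda_i=\infty$, and that, for each $s$ and all large $i$, we have an $s$-family of size at least $\mathfrak c_s\lambda_i$. Choose successive disjoint finite blocks of integers $\mathcal I_2,\mathcal I_3,\dots$ such that these $s$-families are available for $i\in\mathcal I_s$ and
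\[
\sum_{i\in\mathcal I_s}2^{-ip}\mathfrak c_s\lambda_i\ge1.
\]
Put $\mathcal I:=\bigcup_s\mathcal I_s$, and $s_i:=s$ for $i\in\mathcal I_s$. Then $s_i\to\infty$ and $\sum_{i\in\mathcal I}2^{-ip}n_i=\infty$. The first block can start as far out as we wish. In particular, we require $\sum_{i\in\mathcal I}2^{-ip}\le\eta$.

\begin{proof}[Proof of (1)]
Let $q_i$ be the largest power of $2$ not exceeding $L(2^{-i})$. Then $q_i$ divides $q_{i+1}$, and $\sum_i2^{-ip}\log q_i=\infty$. In particular, $q_i\to\infty$. Make the selection above with $\lambda_i=\log q_i$ and the $q_i$-periodic families of Lemma \ref{lem:families}.(1). Apply Lemma \ref{lem:assembly} with $\pi_i:=2^{-ip}/4$.

By (\ref{eq:increments}), $F_Y$ is continuous. Let $2^{-j-1}<\varepsilon\le2^{-j}$ with $j\in\N$, and let $\tau\in q_j\Z$. The functions $\varphi_{i,r}$ with $i\le j$ are invariant under translation by $\tau$, so
\[
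\|F_Y(t+\tau)-F_Y(t)\|_p^p\le2\sum_{i>j}\frac{2^{-ip}}4\le2^{-(j+1)p}\le\varepsilon^p.
\]
Therefore $Y\in\AP^p$ and $\ell_Y(\varepsilon)\le q_j\le L(2^{-j})\le L(\varepsilon)$.
\end{proof}

\begin{proof}[Proof of (2)]
Using only two coordinates of the torus, we may assume that $k=2$. For large $i$, let $\gamma_i>0$ be the smallest solution of $\varpi(\gamma)=2^{-i}$, and put $\delta_i:=\gamma_i^{1/2}$. By concavity, $\gamma_{i+1}\le\gamma_i/2$. If $\gamma_{i_0}\le1$, then
\[
\infty=\int_0^{\gamma_{i_0}}\varpi(\delta)^p\frac{d\delta}\delta\le\sum_{i\ge i_0}2^{-ip}\log(1/\gamma_{i+1}).
\]
So we can make the selection with $\lambda_i=\log(1/\delta_i)$ for $i\ge i_0$, and the $1/\delta_i$-Lipschitz functions $\psi_{i,r}$ of Lemma \ref{lem:families}.(2). We also require $\sum_{i\in\mathcal I}\delta_i^p\le1$. Apply Lemma \ref{lem:assembly} with $\pi_i:=2^{-ip}/6$. Then $F_Y=\Phi\circ\iota$, where $\Phi(g):=\sup_{i,r}\psi_{i,r}(g)\xi_{i,r}$.

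Let $g-g'\in Q(\delta)$. The proof of (\ref{eq:increments}) gives
\[
\|\Phi(g)-\Phi(g')\|_p^p\le\frac13\sum_{i\in\mathcal I}2^{-ip}\Big(1\wedge\frac\delta{\delta_i}\Big)^p.
\]
If $\gamma_i\le\delta$, then $2^{-i}\le\varpi(\delta)$, so these indices contribute at most $2\varpi(\delta)^p$ to the sum. If $\gamma_i>\delta$, then by concavity
\[
2^{-i}\frac\delta{\delta_i}=\delta_i\,\frac{\delta}{\gamma_i}\varpi(\gamma_i)\le\delta_i\varpi(\delta),
\]
so these indices contribute at most $\varpi(\delta)^p$. Hence $\varpi_\Phi\le\varpi$, and in particular $\Phi$ is continuous.
\end{proof}

\begin{proof}[Proof of (3)]
Define $q_i$ as in (1). There is $\mathfrak c>0$ such that $\log\log q_i\ge2\mathfrak c4^i$ for infinitely many $i$. By Lemma \ref{lem:families}.(1), there are an infinite set $\mathcal I$ and, for $i\in\mathcal I$, $s_i$-families of $q_i$-periodic functions with $s_i\to\infty$ and $\log n_i\ge\mathfrak c4^i$. Put $\alpha_i:=2^{-i}/4$. Enumerate the pairs $(i,r)$ by $m$ as before, and set
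\[
Y(t):=\sum_m\alpha_m\varphi_m(t)\Gamma_{S_m}(t).
\]
The sum is locally finite. So $Y$ is continuous and adapted, and $F_Y$ is continuous and centered Gaussian. For $\tau\in q_j\Z$,
\[
\|F_Y(t+\tau)-F_Y(t)\|_2\le2\sum_{i>j}\alpha_i\le2^{-j-1}.
\]
As in (1), $Y\in\AP^2$ and $\ell_Y\le L$.

We choose the $S_m$ so that, for all $m\ne m'$ and $t\in[0,T_m]$,
\[
\E(\Gamma_{S_m}(t)\Gamma_{S_m}(0))\ge\frac12
\quad\text{and}\quad
|\E(\Gamma_{S_{m'}}(t)\Gamma_{S_m}(0))|\le\frac{\alpha_m}{16}.
\]
This can be done successively by (\ref{eq:slow}), since each new index is involved in finitely many conditions with the earlier ones. Let $m$ correspond to $(i,r)$, and let $1\le r'<r$. We have $\sum_{m'}\alpha_{m'}\varphi_{m'}\le1$ and $A_{T_{i,r}}\varphi_m\ge1/2$, while $\varphi_m=0$ on $[0,T_{i,r'}]$. Therefore
\[
\|A_{T_{i,r}}Y-A_{T_{i,r'}}Y\|_2\ge\E\big((A_{T_{i,r}}Y-A_{T_{i,r'}}Y)\Gamma_{S_m}(0)\big)\ge\frac{\alpha_i}4-\frac{2\alpha_i}{16}=\frac{\alpha_i}8.
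\]

Put $M_i:=\max_{1\le r\le n_i}A_{T_{i,r}}Y$. Sudakov's minoration \cite[Theorem 3.18]{LT} states that $n$ centered jointly Gaussian variables at mutual $\LL^2$-distances at least $a$ have an expected maximum at least a universal constant times $a\sqrt{\log n}$. So $\E(M_i)\ge\mathfrak c'$ for some $\mathfrak c'>0$ independent of $i$. By the Gaussian Poincar\'e inequality,
\[
\mathrm{var}(M_i)\le\max_r\|A_{T_{i,r}}Y\|_2^2,
\]
which tends to $0$ by Proposition \ref{prop:mean}. Thus $\PP(M_i\ge\mathfrak c'/2)\to1$, and $\limsup_TA_TY\ge\mathfrak c'/2$ almost surely. Since $A_TY\to0$ in $\LL^2$, the averages diverge almost surely.
\end{proof}

In terms of frequencies alone, the periodic case of \cite[Lemma 4.5]{MRF} cannot be extended at all.

\begin{corollary}
Let $\Lambda$ be a subgroup of $\R$. The averages $A_TY$ converge almost surely for every $Y\in\AP^p$ such that the Fourier exponents of $F_Y$ lie in $\Lambda$ if and only if $\Lambda$ is cyclic.
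\end{corollary}

\begin{proof}
If $\Lambda$ is cyclic, then $F_Y$ is periodic, $\ell_Y$ is bounded, and Theorem \ref{thm:ap} applies. If $\Lambda$ contains rationally independent numbers $2\pi\nu_1$ and $2\pi\nu_2$, use Theorem \ref{thm:sharp}.(2). In the remaining case, $\Lambda$ is not cyclic but all its finitely generated subgroups are. It then contains a strictly increasing sequence of groups $(2\pi/q_i)\Z$. The ratios $q_{i+1}/q_i$ are integers greater than $1$, and after passing to a subsequence, $\log q_i\ge2^{ip}$. The construction in the proof of Theorem \ref{thm:sharp}.(1) applies to these $q_i$. Restricting the supremum to $i\le j$ shows that $F_Y$ is a uniform limit in $\LL^p$ of $q_j$-periodic functions. So its exponents lie in $\Lambda$.
\end{proof}

\section{Application to differential equations and to parameter estimation}\label{sec:equations}

In this section, $H\in\,]1/2,1[$, $\vartheta>0$, $\beta\in[0,1[$ and $\vartheta_*:=\vartheta(1-\beta)$.

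\subsection{Equations with a random almost periodic input}

Let $b:\R\to\R$ be $\beta$-Lipschitz, and let $Y\in\AP^p$. Consider
\begin{equation}\label{eq:input}
dX(t)=-\vartheta(X(t)-b(X(t)))dt+Y(t)dt+dB(t)\ ;\quad t\in\R,
\end{equation}
understood in the mild form
\[
X(t)=\int_{-\infty}^te^{-\vartheta(t-u)}(\vartheta b(X(u))+Y(u))du+X^0(t),
\]
where $X^0(t):=\int_{-\infty}^te^{-\vartheta(t-u)}dB(u)$. The right hand side is a contraction of ratio $\beta$ for the norm $\sup_t\|X(t)\|_p$. So there is a unique $\LL^p$-bounded solution $X$.

\begin{proposition}
The solution $X$ to Equation (\ref{eq:input}) belongs to $\AP^p$.
\begin{enumerate}
\item If $Y$ satisfies (\ref{eq:test}), then $A_Tf(X)\to\mathcal M(m_{f(X)})$ almost surely, for every Lipschitz function $f:\R\to\R$.
\item If $b=0$ and $Y$ is an $\eta$-counterexample, then the empirical mean $A_TX$ converges to $\mathcal M(m_X)$ in $\LL^p$, but diverges almost surely.
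\end{enumerate}
\end{proposition}

\begin{proof}
Since $\mathfrak T_\tau X^0=X^0$, the process $\mathfrak T_\tau X$ solves the same equation with input $\mathfrak T_\tau Y$. The contraction estimate gives
\[
\sup_t\|\mathfrak T_\tau X(t)-X(t)\|_p\le\frac1{\vartheta_*}\sup_t\|\mathfrak T_\tau Y(t)-Y(t)\|_p.
\]
So $X\in\AP^p$, and $\ell_{f(X)}(\varepsilon)\le\ell_Y(\vartheta_*\varepsilon)$ for every $1$-Lipschitz $f$. Theorem \ref{thm:ap} gives (1).

For (2), the process $X^1:=X-X^0$ is bounded and satisfies $(X^1)'=-\vartheta X^1+Y$. Hence $\vartheta A_TX^1-A_TY=O(1/T)$. Moreover $A_TX^0\to0$ almost surely, by Birkhoff's theorem. So $A_TX$ diverges with $A_TY$. The convergence in $\LL^p$ is Proposition \ref{prop:mean}.
\end{proof}

\subsection{Strong consistency with deterministic coefficients}

Consider now the equation of \cite[Section 4]{MRF},
\begin{equation}\label{eq:estimation}
dX(t)=-\vartheta(X(t)-b_0(t,X(t)))dt+\sigma(t)dB(t)\ ;\quad t\in\R.
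\end{equation}

\begin{assumption}\label{ass:coefficients}
The function $\sigma$ is almost periodic and not identically zero. The function $b_0$ is continuous, and almost periodic in $t$ uniformly for $x$ in compact sets. Each $b_0(t,.)$ is of class $C^1$, and $|\partial_2b_0|\le\beta$.
\end{assumption}

By \cite[Theorem 3.3]{MRF}, Equation (\ref{eq:estimation}) has a unique continuous solution $X\in\AP^2$. Put $Z(t):=X(t)-b_0(t,X(t))$. The least-squares type estimator of \cite{MRF} satisfies
\[
\widehat\vartheta_T=\vartheta-\frac{I_1(T)}{\int_0^TZ(t)^2dt}
\quad\text{with}\quad
I_1(T):=\int_0^T\sigma(t)Z(t)\delta B(t).
\]
We take the Skorokhod integral with respect to the two-sided fBm, in its version continuous in $T$, whose existence is part of the proof below. Convergence in probability of $\widehat\vartheta_T$ is \cite[Proposition 4.8]{MRF}. By Section \ref{sec:negative}, $\theta$-almost periodicity alone does not give an almost sure limit for $A_T(Z^2)$. One can use instead the decay of the Malliavin derivative, as Hu et al.~\cite{HNZ} do for the numerator in the autonomous case.

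\begin{proposition}
Under Assumption \ref{ass:coefficients}, almost surely,
\[
A_T(Z^2)\longrightarrow\mathcal M(m_{Z^2})>0
\quad\text{and}\quad
\widehat\vartheta_T\longrightarrow\vartheta.
\]
\end{proposition}

\begin{proof}
Let $\mathfrak H$ be the Hilbert space of $B$, and $\mathbf D$ the Malliavin derivative. Below, $\mathfrak c$ is a constant that may change from line to line. We use the continuous embeddings $\LL^{1/H}(\R)\subset\mathfrak H$ and $\LL^{1/H}(\R^2)\subset\mathfrak H\otimes\mathfrak H$ (see \cite{MMV} and \cite[Chapter 5]{Nua}).

The solution is the $\LL^2$-limit of the Picard iterates $X_0:=0$ and
\[
X_{n+1}(t):=\vartheta\int_{-\infty}^te^{-\vartheta(t-u)}b_0(u,X_n(u))du+\int_{-\infty}^te^{-\vartheta(t-u)}\sigma(u)dB(u).
\]
Since
\[
e^{-\vartheta(t-s)}+\vartheta\beta\int_s^te^{-\vartheta(t-u)}e^{-\vartheta_*(u-s)}du=e^{-\vartheta_*(t-s)},
\]
the chain rule gives, by induction, $|\mathbf D_sX_n(t)|\le\|\sigma\|_\infty e^{-\vartheta_*(t-s)}\mathbf 1_{s\le t}$. This bound passes to $X$ by weak convergence of the derivatives \cite[Lemma 1.2.3]{Nua}. So
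\begin{equation}\label{eq:derivative}
|\mathbf D_sZ(t)|\le\mathfrak ce^{-\vartheta_*(t-s)}\mathbf 1_{s\le t}.
\end{equation}
In particular, $Z(t)$ has moments of all orders, bounded in $t$. For $0\le a<b$, H\"older's inequality gives
\[
\E(\|Z\|^2_{\LL^{1/H}([a,b])})\le(b-a)^{2H-1}\int_a^b\E(Z(t)^2)dt\le\mathfrak c(b-a)^{2H}.
\]
By the usual $\LL^2$ bound for the Skorokhod integral \cite[Proposition 1.3.1]{Nua} and (\ref{eq:derivative}),
\[
\E(|I_1(b)-I_1(a)|^2)\le\E(\|\sigma Z\mathbf 1_{[a,b]}\|_{\mathfrak H}^2)+\E(\|\mathbf D(\sigma Z\mathbf 1_{[a,b]})\|_{\mathfrak H\otimes\mathfrak H}^2)\le\mathfrak c(b-a)^{2H}.
\]
Put $I_2(T):=\int_0^T(Z(t)^2-\E(Z(t)^2))dt$. By the Gaussian Poincar\'e inequality, (\ref{eq:derivative}) and Young's convolution inequality,
\begin{align*}
\E(|I_2(b)-I_2(a)|^2)&\le\mathfrak c\,\E\Big(\Big\|\int_a^b|Z(t)|\,|\mathbf D_\cdot Z(t)|dt\Big\|_{\LL^{1/H}(\R)}^2\Big)\\
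&\le\mathfrak c\,\E(\|Z\|^2_{\LL^{1/H}([a,b])})\le\mathfrak c(b-a)^{2H}.
\end{align*}
Let $j\in\{1,2\}$. Since $2H>1$, Kolmogorov's criterion applies to $t\mapsto T^{-H}I_j(Tt)$ on $[0,1]$. It gives a continuous version of $I_j$ with $\E(\sup_{[0,T]}I_j^2)\le\mathfrak cT^{2H}$. Thus $\sum_n4^{-n}\sup_{[0,2^{n+1}]}I_j^2$ has a finite expectation, and $I_j(T)/T\to0$ almost surely.

It remains to see that $\mathcal M(m_{Z^2})>0$. The function $m_{Z^2}$ is nonnegative and almost periodic (see the proof of \cite[Proposition 4.8]{MRF}). If its mean value were $0$, it would vanish identically. Then $X(t)$ would be the unique fixed point of the contraction $b_0(t,.)$, and so would be deterministic. The Wiener integrals $\int_{-\infty}^te^{-\vartheta(t-u)}\sigma(u)dB(u)$ would then have variance $0$ for all $t$, which forces $\sigma=0$.
\end{proof}

\end{document}
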